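# How Much Does Error Averaging Buy? Sharp Step-Size Limits for Step-Ahead Error Feedback with Top-K Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-ahead error feedback (SAEF) lets each worker evaluate its gradient at the model corrected by its own compression error, and averages these errors every $p$ iterations. Its existing theory omits the averaging step. We determine the order of the largest safe step size of SAEF when the workers share a data distribution and send the top $\delta$-fraction of their coordinates. With $q=\min\{p,1/\delta\}$, it is $\sqrt{\delta/q}/L$ for $L$-smooth objectives and $1/(Lq\ln^2(e/(q\delta)))$ for convex ones. Below these limits we prove convergence without bounded gradients. Above them, arbitrarily small independent noise can stall two identical workers for arbitrarily long. The squared logarithm is necessary, and comes from the Rademacher–Menshov phenomenon for orthogonal series.

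## 1 Introduction

Gradient sparsification reduces the traffic of distributed training, and error feedback keeps the unsent coordinates for later (Seide et al. 2014; Stich, Cordonnier, and Jaggi 2018). The stored error acts like a delay of $1/\delta$ iterations. Accordingly, the standard analysis without bounded gradients asks for a step size $\eta=O(\delta/L)$ (Stich and Karimireddy 2020).

Xu, Huo, and Huang (2021) proposed two remedies for this staleness: stepping ahead by the local error, and periodically averaging the errors. Their experiments show gains from both. Their theorems assume bounded gradients and exclude averaging.

There are two reasons to hope that these remedies remove the dependence on $\delta$. Without noise, the auxiliary variable of SAEF follows exact gradient descent at every compression ratio. And if the compressed messages are dropped altogether, SAEF with averaging becomes local SGD with period $p$. We therefore ask: **how large a step can SAEF take, as a function of $\delta$ and $p$?**

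The table gives the order of the largest safe value of $\eta L$.

| Objective | $2\le p\le 1/\delta$ | $p\ge 1/\delta$, or no averaging |
|---|---|---|
| smooth | $\sqrt{\delta/p}$ | $\delta$ |
| smooth and convex | $\dfrac{1}{p\ln^2(e/(p\delta))}$ | $\delta$ |

Our contributions are as follows.

- We give what are, to our knowledge, the first convergence bounds for SAEF with error averaging. They need no gradient bound, and their noise terms are those of local SGD with period $q$.
- We prove matching limits on the step size for Top-K itself, with two workers, zero initial errors and arbitrarily small noise. In particular, stepping ahead alone does not improve the worst-case order $\delta/L$.
- We show that sparse messages can hurt. For fixed $p$, the safe step size tends to zero with $\delta$. Applying the averaged error to the model, instead of storing it, removes this loss.

## 2 Step-Ahead Error Feedback

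All $K$ workers have stochastic gradients of the same function $F:\mathbb R^d\to\mathbb R$. We study SAEF-SGD with single-way compression and no momentum. We write $\operatorname{avg}$ for the mean over workers.

**Algorithm 1 (SAEF with error averaging).** Start from $x_0$ and $e_0^k=0$. For $t=0,\dots,T-1$:

1. If $p$ divides $t$, replace every $e_t^k$ by $\bar e_t=\operatorname{avg}e_t^k$.
2. Worker $k$ sets $y_t^k=x_t-e_t^k$ and computes $g_t^k=\nabla F(y_t^k)+\xi_t^k$.
3. It forms $\Delta_t^k=e_t^k+\eta g_t^k$, sends $\mathcal C(\Delta_t^k)$, and keeps $e_{t+1}^k=\Delta_t^k-\mathcal C(\Delta_t^k)$.
4. The model becomes $x_{t+1}=x_t-\operatorname{avg}\mathcal C(\Delta_t^k)$.

The value $p=\infty$ means no averaging. Xu, Huo, and Huang average when $p$ divides $t+1$; we shift the clock so that all periods have equal length.

**Gradient Mismatch.** The auxiliary variable $u_t=x_t-\bar e_t$, which is their $\tilde x_t$, satisfies
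$$u_t=\operatorname{avg}y_t^k,\qquad u_{t+1}=u_t-\eta\operatorname{avg}g_t^k .$$
Its update differs from minibatch SGD only through the spread of the query points,
$$V_t=\operatorname{avg}\|y_t^k-u_t\|^2=\operatorname{avg}\|e_t^k-\bar e_t\|^2 .$$

## 3 The Mismatch That Survives Averaging

**Assumption 1** (Smoothness). $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.

**Assumption 2** (Noise). Given the past, the $\xi_t^k$ are independent, have mean zero, and have second moments at most $\sigma^2$.

**Assumption 3** (Sparsifier). $\mathcal C(v)$ equals $v$ on a set of coordinates, which may depend on $v$, and is zero elsewhere. Moreover $\|\mathcal C(v)\|^2\ge\delta\|v\|^2$.

Top-$\kappa$ with $\kappa=\delta d$ satisfies Assumption 3, as does its layer-wise version. The next two paragraphs give intuition only.

**Why does $\delta$ still matter?** Averaging leaves a common error, which may hold $1/\delta$ steps' worth of gradients. Tiny noise can make the workers send different parts of it. Within $p$ steps, a $p\delta$-fraction of its squared norm turns into spread. This gives $V_t\approx(p/\delta)\eta^2\|\nabla F\|^2$, an effective delay of $\sqrt{p/\delta}$.

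**Why does convexity help?** On a convex function, the time-averaged squared displacement of $u_t$ over $l$ steps has a bound linear in $l$, as for a sum of orthogonal increments. However, Top-K chooses the sending times separately for each coordinate. Such choices can gain a squared logarithm, as in the Rademacher–Menshov theorem.

## 4 Theoretical Analysis

The letters $c,C$ denote positive absolute constants. Put
$$q=\min\{p,1/\delta\},\qquad \tau_{\rm nc}=\sqrt{q/\delta},\qquad \tau_{\rm c}=q\ln^2\frac{e}{q\delta}.$$
Let $\Delta_F=F(x_0)-F^*$. In the convex case we assume a minimizer $x^*$ and put $R=\|x_0-x^*\|$. Define
$$\mathcal V=\sum_{t<T}\mathbb EV_t,\qquad \mathcal G=\eta^2\sum_{t<T}\mathbb E\operatorname{avg}\|\nabla F(y_t^k)\|^2,\qquad \mathcal N=\eta^2\sigma^2T,$$
and $B=R^2+\eta L\mathcal V+2\mathcal N/K$.

**Lemma 1.** *Under Assumptions 1–3,*
$$\mathcal V\le84\,\tau_{\rm nc}^2\,\mathcal G+36\,q\,\mathcal N .$$
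*If also $F$ is convex and $\eta Lq\le1$, then $\mathcal V\le C(\tau_{\rm c}B+q\mathcal N)$.*

The proof is in Appendix A.

### 4.1 Convergence

**Theorem 1.** *Under Assumptions 1–3, if $\eta\le1/(26L\tau_{\rm nc})$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(u_t)\|^2\le\frac{3\Delta_F}{\eta T}+\frac{3\eta L\sigma^2}{2K}+72\,\eta^2L^2q\sigma^2 .$$

**Theorem 2.** *Under Assumptions 1–3, if $F$ is convex and $\eta\le c/(L\tau_{\rm c})$, then*
$$\frac1T\sum_{t=1}^T\mathbb E[F(u_t)-F^*]\le\frac{R^2}{\eta T}+\frac{2\eta\sigma^2}{K}+C\eta^2Lq\sigma^2 .$$

For $p\le1/\delta$, the compression ratio enters these theorems only through the condition on $\eta$. The proofs are in Appendix B, which also bounds the error of $x_t$ in the convex case.

### 4.2 Both Limits Are Sharp

**Theorem 3.** *Let $1/\delta$ be a sufficiently large integer, let $p\in\{2,4,8,\dots\}\cup\{\infty\}$, and let $K=2$. Let $\mathcal C$ be Top-$\delta d$, with ties going to the lowest index. Fix any $L,\sigma>0$ and any $T$. In each case below there are a dimension $d$, an objective and noise satisfying Assumptions 1 and 2 such that the conclusion holds with probability at least $0.99$. The noise has the same conditional law on both workers.*

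*(a) If $\eta\ge C/(L\tau_{\rm nc})$, then $\|\nabla F(u_t)\|^2\ge c\,\delta^2\Delta_F/\eta>0$ for all $t\le T$.*

*(b) If $\eta\ge C/(L\tau_{\rm c})$, then $F$ can be taken convex, with $F(y)-F^*\ge c\,\delta^2R^2/\eta>0$ for every $y$ in the convex hull of $\{x_t,u_t:t\le T\}$.*

These error levels depend on neither $T$ nor $\sigma$. In contrast, at $\sigma=0$ the sequence $u_t$ is gradient descent, for which every $\eta<2/L$ is safe.

**Corollary 1.** *In the setting of Theorem 3, let $T\ge\tau/\delta^2$, where $\tau$ is $\tau_{\rm nc}$ or $\tau_{\rm c}$ respectively. For every constant step size and every $\sigma>0$, there are instances on which the left sides in Theorems 1 and 2 are at least*
$$c\,L\Delta_F\tau_{\rm nc}/T\qquad\text{and}\qquad c\,LR^2\tau_{\rm c}/T .$$
*Theorems 1 and 2 attain these orders as $\sigma\downarrow0$.*

Both statements are proved in Appendix C.

### 4.3 Applying the Averaged Error

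After averaging, every worker knows $\bar e_t$. The following change therefore costs no communication.

**Corollary 2.** *Let $p<\infty$, and replace step 1 by: if $p$ divides $t$, set $x_t\leftarrow x_t-\bar e_t$ and $e_t^k\leftarrow0$. Then Theorems 1 and 2 hold with $q$, $\tau_{\rm nc}$ and $\tau_{\rm c}$ all replaced by $p$.*

By Theorem 3, the gain in safe step size is unbounded as $p\delta\to0$.

## 5 Related Works

The closest work is Xu, Huo, and Huang (2021). Error reset (Xie et al. 2020) also evaluates gradients at error-corrected local models, and its analysis also bounds the gradients. Xu and Huang (2022) remove that bound and allow $\eta\le1/(4L)$ for compressors that are linear and shared by the workers. Theorem 3 shows that such a guarantee cannot extend to Top-K. Redie, Arablouei, and Werner (2026) analyze partial step-ahead in federated learning, without error averaging.

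For classical error feedback, Stich and Karimireddy (2020) obtain an optimization term proportional to $1/\delta$. Our Lemma 2 is an energy argument of their kind. Berg Thomsen, Taylor, and Dieuleveut (2026) give tight rates for error feedback and EF21 under worst-case contractive compressors. The noise terms of Theorem 2 have the form known for local SGD (Khaled, Mishchenko, and Richtárik 2020; Woodworth et al. 2020).

Several of our tools are borrowed. Comparing an iterate with an earlier iterate follows Shamir and Zhang (2013). The dyadic decomposition is that of Rademacher and Menshov, used for square variation as in Lewko and Lewko (2012). Our travelling logarithmic peak is modeled on the classical Hilbert-matrix example for their inequality. Goujaud, Taylor, and Dieuleveut (2023) prescribe a bad trajectory for the heavy-ball method and then fit a function to it. We use the same strategy, with the interpolation theorem of Taylor, Hendrickx, and Glineur (2017).

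## 6 Conclusion

Error averaging with period $p\le1/\delta$ reduces the effective delay of SAEF from $1/\delta$ to $\sqrt{p/\delta}$, and to $p\ln^2(e/(p\delta))$ under convexity. Neither order can be improved in a dimension-free guarantee.

The lower bounds take $p$ to be a power of two or infinite. They use a dimension that grows with $T$ and a noise law that depends on the history. We do not claim that the noise terms are sharp. Momentum, sign compression and double-way compression are not covered.

## References

- Berg Thomsen, D.; Taylor, A.; Dieuleveut, A. 2026. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- Goujaud, B.; Taylor, A.; Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv preprint.
- Khaled, A.; Mishchenko, K.; Richtárik, P. 2020. Tighter theory for local SGD on identical and heterogeneous data. AISTATS.
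- Lewko, A.; Lewko, M. 2012. Estimates for the square variation of partial sums of Fourier series and their rearrangements. J. Funct. Anal.
- Redie, D. K.; Arablouei, R.; Werner, S. 2026. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738.
- Seide, F.; Fu, H.; Droppo, J.; Li, G.; Yu, D. 2014. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech.
- Shamir, O.; Zhang, T. 2013. Stochastic gradient descent for non-smooth optimization. ICML.
- Stich, S. U.; Cordonnier, J.-B.; Jaggi, M. 2018. Sparsified SGD with memory. NeurIPS.
- Stich, S. U.; Karimireddy, S. P. 2020. The error-feedback framework. JMLR; arXiv:1909.05350.
- Taylor, A. B.; Hendrickx, J. M.; Glineur, F. 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program.; arXiv:1502.05666.
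- Woodworth, B.; et al. 2020. Is local SGD better than minibatch SGD? ICML.
- Xie, C.; et al. 2020. CSER: Communication-efficient SGD with error reset. NeurIPS; arXiv:2007.13221.
- Xu, A.; Huang, H. 2022. Detached error feedback for distributed SGD with random sparsification. ICML; arXiv:2004.05298.
- Xu, A.; Huo, Z.; Huang, H. 2021. Step-ahead error feedback for distributed training with compressed gradient. AAAI; arXiv:2008.05823.

## Appendix A: Lemmas

Assumptions 1–3 hold throughout. Put $D_t=\operatorname{avg}\|\mathcal C(\Delta_t^k)\|^2$ and $\mathcal D=\sum_{t<T}\mathbb ED_t$. Two facts are used repeatedly: a message is orthogonal to the error it leaves behind, and averaging does not increase $\operatorname{avg}\|e^k\|^2$.

**Lemma 2.** *We have $\sum_{t\le T}\mathbb E\operatorname{avg}\|e_t^k\|^2\le\mathcal D/\delta$ and $\mathcal D\le6\mathcal G/\delta+2\mathcal N$.*

*Proof.* The first claim follows from $\operatorname{avg}\|e_{t+1}^k\|^2\le\operatorname{avg}\|\Delta_t^k\|^2\le D_t/\delta$. Next,
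$$\mathbb E\operatorname{avg}\|e_{t+1}^k\|^2+\mathbb ED_t\le\mathbb E\operatorname{avg}\|e_t^k+\eta\nabla F(y_t^k)\|^2+\eta^2\sigma^2 .$$
Summing and applying Cauchy–Schwarz gives
$$\mathcal D\le2\sqrt{\mathcal D\mathcal G/\delta}+\mathcal G+\mathcal N\le\mathcal D/2+3\mathcal G/\delta+\mathcal N.\qquad\square$$

**Linear decomposition.** Let $t_0$ be an averaging time, with common error $e$. Freeze the supports that the workers actually use from $t_0$ on. Errors and messages are then linear in $e$ and in the inputs $\eta g_s^k$. They split into a *free part*, with initial error $e$ and zero inputs, and a *forced part*, with zero initial error. The forced part splits further into a *drift part* and a *noise part*, with inputs $\eta\nabla F(y_s^k)$ and $\eta\xi_s^k$.

The *energy* of a part at step $t$ is
$$\operatorname{avg}\Big(\sum_{s=t_0}^t\|\text{message at step }s\|^2+\|\text{error left after step }t\|^2\Big).$$
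Its square root obeys the triangle inequality. Write $\mathcal E_t$ for the energy of the forced part.

The free part has energy at most $\|e\|^2$. The expected energy of the noise part grows by at most $\eta^2\sigma^2$ per step. Indeed, new noise is centered given the error of that part, and compression preserves energy whatever the support.

**Lemma 3.** $\mathcal V\le12q(\mathcal D+q\mathcal G+\mathcal N)$.

*Proof.* If $p\ge1/\delta$, Lemma 2 gives $\mathcal V\le q\mathcal D$. Otherwise consider one period, starting at $t_0$. In each coordinate, the messages and the remaining error of the drift part are sums of inputs over disjoint intervals of length at most $p$. Hence
$$\mathbb E\mathcal E_t\le2\sum_{s=t_0}^t\big(p\eta^2\,\mathbb E\operatorname{avg}\|\nabla F(y_s^k)\|^2+\eta^2\sigma^2\big).\tag{1}$$
Within the period, $e_{t+1}^k-e$ is the forced error minus the sum of the free messages. A worker's free messages have disjoint supports, and each is an actual message minus a forced one. Therefore
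$$V_{t+1}\le\operatorname{avg}\|e_{t+1}^k-e\|^2\le4\sum_{s=t_0}^tD_s+6\mathcal E_t .$$
Also $V_{t_0}=0$. Sum over the steps of the period and then over periods. $\square$

**Lemma 4.** *Let $F$ be convex and $\eta L\le1$. Put $f_t=2\eta\,\mathbb E[F(u_t)-F^*]$, and extend $u_t$ by $u_0$ for $t<0$ and by $u_T$ for $t>T$. Then for every integer $l\ge1$,*
$$\sum_{t=1}^Tf_t\le B,\qquad\mathcal G\le6\eta LB,\qquad\sum_{s\in\mathbb Z}\mathbb E\|u_{s+l}-u_s\|^2\le7lB .$$

*Proof.* Apply smoothness and convexity at each $y_t^k$ and average. For any $w$,
$$F(u_{t+1})-F(w)\le\langle\operatorname{avg}\nabla F(y_t^k),u_{t+1}-w\rangle+\tfrac L2\big(\|u_{t+1}-u_t\|^2+V_t\big).$$
Combine this with the identity
$$2\eta\langle\operatorname{avg}g_t^k,u_{t+1}-w\rangle=\|u_t-w\|^2-\|u_{t+1}-w\|^2-\|u_{t+1}-u_t\|^2 .$$
If $w$ is determined before step $t$, we obtain
$$\mathbb E\|u_{t+1}-w\|^2\le\mathbb E\|u_t-w\|^2-2\eta\,\mathbb E[F(u_{t+1})-F(w)]+b_t,\tag{2}$$
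where $b_t=\eta L\,\mathbb EV_t+2\eta^2\sigma^2/K$.

Taking $w=x^*$ gives the first claim and $\mathbb E\|u_t-x^*\|^2\le B$. Since $f_0\le R^2$, we have $\sum_{t=0}^Tf_t\le2B$. The second claim now follows from
$$\operatorname{avg}\|\nabla F(y_t^k)\|^2\le4L(F(u_t)-F^*)+2L^2V_t .$$

For $0\le s<T$, taking $w=u_s$ in (2) gives
$$\mathbb E\|u_{s+l}-u_s\|^2\le lf_s+\sum_{s\le t<\min(s+l,T)}b_t .$$
These terms sum to at most $3lB$. Fewer than $l$ negative values of $s$ contribute, each at most $4B$. $\square$

**Lemma 5.** *If $F$ is convex and $\eta Lq\le1$, then $\mathcal D\le C\big(B\ln^2(e/(q\delta))+\mathcal N\big)$.*

*Proof.* For $p\ge1/\delta$, Lemmas 2 and 4 give $\mathcal D\le36B+2\mathcal N$. Otherwise let $J$ be the least integer with $H=p2^J\ge1/\delta$. Cut time into windows of length $H$, completing the last one with zero inputs. For a window $W$, let $e_W$ and $e_W^+$ be its initial and final averaged errors, and put $D_W=\sum_{t\in W}D_t$. Apply the linear decomposition from the start of each window.

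*Step 1: reduction to the forced part.* We claim that the free part has energy at least $\|e_W\|^2/4$ at every step. Consider one coordinate, scaled to have initial value 1. Its mean remaining error and its total mean message sum to 1. If the former is at least $1/2$, the claim follows. Otherwise consider the messages up to the first step at which it drops below $1/2$. Their total mean exceeds $1/2$. Each nonzero one equals the common value at the start of its period, which is at least $1/2$. This proves the claim.

The actual energy at step $t$ is at most $D_W+D_t/\delta$. Thus $\|e_W\|^2\le8(D_W+D_t/\delta+\mathcal E_t)$, and averaging over $t\in W$ gives
$$\|e_W\|^2\le16D_W+\frac8H\sum_{t\in W}\mathcal E_t .$$
At the last step $t_1$ of $W$, the triangle inequality gives
$$D_W+\|e_W^+\|^2\le\big(\|e_W\|+\sqrt{\mathcal E_{t_1}}\big)^2\le\|e_W\|^2+\tfrac1{32}\|e_W\|^2+33\mathcal E_{t_1}.$$
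Insert the previous bound in the middle term and telescope:
$$\mathcal D\le67\sum_W\max_{t\in W}\mathbb E\mathcal E_t.\tag{3}$$

*Step 2: averaging as a random route.* Independently of the run, choose a uniform worker for each period, with independent choices across periods. Let $\pi(t)$ be the worker chosen at time $t$. Consider one accumulator that starts each window at zero, adds $\eta\nabla F(y_t^{\pi(t)})$, and sends the coordinates that worker $\pi(t)$ sends.

Fix the run. By induction, the drift error and drift message of worker $k$ are the expectations of those of the accumulator given $\pi(t)=k$. At an averaging time, this holds because the new worker is independent of the earlier choices.

For an interval $I$, put $S(I)=\sum_{t\in I\cap[0,T)}\eta\nabla F(y_t^{\pi(t)})$. Define
$$Q=\sum_{i=1}^d\ \sup_{\mathcal I}\sum_{I\in\mathcal I}S_i(I)^2,$$
where $\mathcal I$ ranges over families of disjoint intervals of length at most $H$. Jensen's inequality and (3) give $\mathcal D\le134(\mathbb EQ+\mathcal N)$.

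*Step 3: increments of $S$.* With sums over $t\in[s,s+l)\cap[0,T)$,
$$S([s,s+l))=(u_s-u_{s+l})-\eta\sum_t\operatorname{avg}\xi_t^k+\eta\sum_t\big(\nabla F(y_t^{\pi(t)})-\operatorname{avg}\nabla F(y_t^k)\big).$$
Given the run, the contributions of different periods to the last sum are independent and centered. Each has at most $p$ terms. Summed over $s$, the second moments of the three terms are therefore at most $7lB$, $l\mathcal N/K$ and $lp\eta^2L^2\mathcal V$. The last two are at most $lB$, so
$$\sum_s\mathbb E\|S([s,s+l))\|^2\le27lB.\tag{4}$$

*Step 4: chaining.* Take nested grids with cell lengths $p2^j$ for $0\le j\le J$. Shift them by a common uniform offset in $\{0,\dots,H-1\}$. An interval of length at most $H$ is a disjoint union of at most two cells per level and at most two pieces shorter than $p$. By Cauchy–Schwarz,
$$Q\le2(J+2)\Big(p\eta^2\sum_{t<T}\|\nabla F(y_t^{\pi(t)})\|^2+\sum_{j=0}^J\ \sum_{I\text{ of level }j}\|S(I)\|^2\Big).$$
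The first term in parentheses has mean $p\mathcal G\le6B$. By (4) and the random offset, each level has mean at most $27B$. Hence $\mathbb EQ\le54(J+2)^2B$, and $J+2\le C\ln(e/(p\delta))$. $\square$

*Proof of Lemma 1.* Insert Lemma 2 into Lemma 3 and use $q\le1/\delta$. In the convex case, insert Lemma 5 and $q\mathcal G\le6B$ instead. $\square$

## Appendix B: Convergence

*Proof of Theorem 1.* Let $\Sigma=\sum_{t<T}\mathbb E\|\nabla F(u_t)\|^2$. Since $\eta L\le1$, smoothness gives
$$\mathbb EF(u_{t+1})\le\mathbb EF(u_t)-\frac\eta2\mathbb E\|\nabla F(u_t)\|^2+\frac{\eta L^2}2\mathbb EV_t+\frac{\eta^2L\sigma^2}{2K}.$$
Thus $\Sigma\le2\Delta_F/\eta+L^2\mathcal V+\eta L\sigma^2T/K$.

We also have $\mathcal G\le2\eta^2(\Sigma+L^2\mathcal V)$. Lemma 1 and the condition on $\eta$ give
$$L^2\mathcal V\le\tfrac14(\Sigma+L^2\mathcal V)+36qL^2\mathcal N .$$
Hence $L^2\mathcal V\le\Sigma/3+48qL^2\mathcal N$. Substitute and rearrange. $\square$

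*Proof of Theorem 2.* Lemma 1 gives $B\le R^2+2\mathcal N/K+C\eta L(\tau_{\rm c}B+q\mathcal N)$. For small $c$ it follows that
$$B\le2R^2+4\mathcal N/K+2C\eta Lq\mathcal N .$$
By Lemma 4, the left side of the theorem is at most $B/(2\eta T)$. $\square$

For the model itself, $F(x_t)-F^*\le2(F(u_t)-F^*)+L\|\bar e_t\|^2$. Its average error is therefore at most $B/(\eta T)+L\mathcal D/(\delta T)$. By Lemma 5, this also vanishes as $T\to\infty$ and $\sigma\to0$.

*Proof of Corollary 2.* The change preserves the recursion for $u_t$ and makes the free part zero. So $V_{t+1}\le\mathcal E_t$, and (1) gives $\mathcal V\le2p^2\mathcal G+2p\mathcal N$. In the convex case with $\eta Lp\le1$, Lemma 4 then gives $\mathcal V\le12pB+2p\mathcal N$. Use these bounds in place of Lemma 1. $\square$

## Appendix C: Lower Bounds

We prescribe a run in which the two workers repeatedly send the same block of coordinates in different orders. We then show that the prescribed gradients come from one smooth function.

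By rescaling $F$, it suffices to take $\eta=1$ and construct an $O(1/\tau)$-smooth objective, with arbitrarily small noise. Here $\tau$ is $\tau_{\rm nc}$ in case (a) and $\tau_{\rm c}$ in case (b). We take $x_0=0$.

### C.1 Parameters

Let $\Lambda$ be a large absolute constant. We use integers $N,n,n_1$ and a number $\beta$, related as follows:

- in case (a), $N=1$, $n_1=n$ and $\beta=\Lambda/\sqrt n$;
- in case (b), $n=N^2$, $n_1=N^3$ and $\beta=\Lambda/\ln^2N$.

Fix a perfect cube $n_*$, large in terms of $\Lambda$. Let $P=2m$ be the largest power of two not exceeding $\min\{p,1/(12n_*\delta)\}$. For small $\delta$ we have $P\ge2$. Take the largest admissible $n_1$ with $12n_1P\le1/\delta$.

Then $n_1\ge n_*$, $P=\Theta(q)$ and $n_1=\Theta(1/(q\delta))$. In both cases,
$$\gamma:=\beta/m=\Theta(1/\tau).$$
Put $\varepsilon=1/n_1$ and $n_0=2n_1+2$. From now on, constants in $O(\cdot)$ do not depend on $\Lambda$ or $n_*$. Choosing $\Lambda$ and then $n_*$ makes $1/\Lambda$, $\beta$, $1/n$ and $\varepsilon/\beta$ as small as needed.

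Time is cut into *rounds* of length $P$. Write $t=jP+s$ with $0\le s<P$. Averaging can occur only at the start of a round. We may assume that $T$ is a multiple of $P$ greater than $n_0P$.

### C.2 A Travelling Peak

Define
$$G(x)=\sum_{l\text{ odd},\ l<2N}\frac{\cos lx}{l},\qquad \varphi(i)=\frac{G((i-\frac12)\pi/n)}{G(\pi/(2n))},\qquad \Phi_i=\big(1+\varphi(i-b)\big)_{b\in\mathbb Z_{2n}} .$$

**Lemma 6.** *We have $|\varphi|\le1$, $\varphi(0)=\varphi(1)=1$ and $\varphi(i+n)=-\varphi(i)$. Moreover, for all $i,i'$,*
$$|\Phi_{i+1}-\Phi_i|^2=O(N/n),\qquad|(\Phi_{i+1}-\Phi_i)\cdot\Phi_{i'}|=O\big(1/\ln^2(eN)\big).$$

*Proof.* The function $G$ is even and satisfies $G(x+\pi)=-G(x)$. It is nonincreasing on $[0,\pi]$, because $G'(x)=-\sin^2(Nx)/\sin x$. This gives the first claims. Since $n\ge3N$, we have $G_0:=G(\pi/(2n))\ge\frac12\sum_l1/l\ge c\ln(eN)$.

Discrete orthogonality gives
$$\Gamma(r):=\sum_{b\in\mathbb Z_{2n}}\varphi(b)\varphi(b+r)=\frac n{G_0^2}\sum_l\frac{\cos(l\pi r/n)}{l^2}.$$
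Thus $|\Phi_{i+1}-\Phi_i|^2=2(\Gamma(0)-\Gamma(1))\le\pi^2N/(nG_0^2)$.

Since $\varphi$ has mean zero, the inner product in the lemma is a difference of consecutive values of $\Gamma$. Its magnitude is at most $\pi G_0^{-2}\sup_x|\sum_l\sin(lx)/l|$. This supremum is at most 3. By symmetry take $0<x\le\pi/2$. The terms with $l\le1/x$ contribute at most 1, and Abel summation bounds the rest by $x/\sin x\le\pi/2$. $\square$

We use $n_0$ *spacer* blocks, $n_1$ *starter* blocks and $2n$ *main* blocks. Let $\ell$ be the vector, indexed by blocks, that equals $\varepsilon$ on spacers and starters and 0 on main blocks. We define a block vector $\bar h_j$ at the start of each round $j$.

- **Phase 0** has $n_0$ rounds, with $\bar h_j=j\ell$. It ends with spacers and starters at level $2+2\varepsilon$.
- **Phase 1** has $n_1$ rounds. In equal increments, the spacers move to $2-2\varepsilon$ and the main blocks move to $\Phi_0$. The starters stay fixed. Each starter is *active* in one round, with sign $\varsigma=+1$.
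- **Phase 2** changes only the main blocks. For $i=0,1,\dots$, a *rise round* moves them from $\Phi_i$ to $\Phi_{i+1}$. Its active block is $i\bmod2n$, with $\varsigma=+1$. If $i\ge n$, a *fall round* follows, in which nothing moves. Its active block is $(i-n)\bmod2n$, with $\varsigma=-1$.

The active block stays at level 2 in a rise round and at level 0 in a fall round. Rises and falls of a main block alternate, with at least $n$ other rounds between them.

Put $a_s=\min\{s,2m-s\}$ and $w_s=a_s/m^2$, so that $\sum_sw_s=1$. Define $h_0=0$ and
$$U_j=\bar h_{j+1}-\bar h_j-\ell,\qquad h_{t+1}-h_t=\ell/P+w_sU_j .$$
Then $h_{jP}=\bar h_j$. During round $j$, the vector $h_t$ is a convex combination of $\bar h_j$ and $\bar h_{j+1}$, plus $\theta\ell$ with $|\theta|\le1$.

We have $3\varepsilon\le|\ell|^2\le4\varepsilon$, and the increments of Phase 1 have squared norm $O(1/n_1)$. With Lemma 6, this gives in both cases
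$$|\ell|+|U_j|=O(\beta/\Lambda).\tag{5}$$
In case (b), for $t$ in round $j$ and any $t'$, we also have
$$U_j\cdot(h_{t'}-h_t)\ge-O(\beta/\Lambda).\tag{6}$$
To check (6), note that $U_j=0$ in Phase 0. After Phase 0, $\ell\cdot h_t$ is within $O(\varepsilon)$ of its maximum over all times, which handles the term $-\ell$. The increments of Phase 1 have $\ell_1$-norm $O(1/N)$, and the entries of $h$ are bounded. For the increments of Phase 2, apply Lemma 6: the main part of $h$ is always a convex combination of 0 and the $\Phi_i$.

### C.3 The Prescribed Run

**Coordinates.** Each block has $m$ *slots*. Each slot is a copy of $\Omega=\{\pm1\}^{\mathcal A}$, where $\mathcal A$ is a large finite set. Put $\kappa=|\Omega|/2$, so a block has $P\kappa$ coordinates. These are the *primary* coordinates, and the spacers come first in index order.

We add a second copy of them, called *ballast*. There are at most $12n_1P\kappa$ coordinates so far. We pad with unused ones to reach $d=\kappa/\delta$. For a primary vector $v$, define
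$$\mathsf Av=(v,v/4),\qquad\mathsf A^\perp v=(v,-4v),$$
where the second component is ballast. These maps have orthogonal ranges. A primary vector written without either map is zero on the ballast.

We divide inner products and $\ell_1$-norms by $|\Omega|$. A block vector $v$, viewed as constant on each block, then has $\|v\|^2=m|v|^2$. Multiplying the final function by $|\Omega|$ restores the Euclidean convention. It preserves gradients, smoothness and the ratios in Theorem 3.

**Branches.** Each round $j\ge n_0$ uses two distinct coordinate functions $\chi^1,\chi^2$ on $\Omega$. Call the round *synchronized* if $j=n_0$ or if it starts with averaging.

For each synchronized round and each history leading to it, reserve $M=300T$ fresh elements of $\mathcal A$. Each unordered pair of them gives a branch. The workers are in the same state at that moment, so we may relabel them to match a fixed order of the pair. For each other round and history, reserve two fresh elements. This defines a finite tree of runs.

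**Supports.** In Phase 0, both workers send the spacers in index order. In later rounds, worker $k$ sends from the active block:

- at step $s<m$, the half $\{\chi^k=1\}$ of slot $s+1$;
- at step $s\ge m$, the half $\{\chi^k=-1\}$ of slot $s-m+1$.

Before step $s$, the half-sent slots form the interval $I_s=(s-m,s]\cap[1,m]$, which has $a_s$ elements. Let $Z_j=\varsigma_j(\chi^1-\chi^2)/2$ on the active block, and zero elsewhere. Let $\hat z_t$ be its restriction to the slots in $I_s$. Set $Z_j=0$ for $j<n_0$.

**Gradients.** With entrywise absolute values, put $\psi_0=0$ and
$$\dot\psi_t:=\psi_{t+1}-\psi_t=\gamma\varsigma_j|\hat z_t|-\frac{\beta w_s}n\sum_{i=j-n}^{j-1}\varsigma_i|Z_i|,\qquad\zeta_t=\frac{\beta w_s}n{\sum_i}'Z_i .$$
The primed sum is over those $i\in[j-n,j-1]$ for which no averaging has occurred since round $i$ ended. We prescribe
$$g_t^{1,2}=\mathsf A(h_{t+1}-h_t)+\mathsf A^\perp\dot\psi_t\pm(\gamma\hat z_t-\zeta_t).\tag{7}$$

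Each slot is half-sent for exactly $m$ steps. The active blocks of any $n+1$ consecutive rounds are distinct. Hence
$$\|\psi_t\|_\infty\le\beta,\quad\|\dot\psi_t\|_\infty\le\gamma,\quad\|\dot\psi_t\|_1\le2\gamma a_s,\quad\|\zeta_t\|_1\le\gamma a_s,\quad\|\zeta_t\|_\infty\le\frac{\gamma a_s}{mn}.\tag{8}$$

**Lemma 7.** *Run Algorithm 1 with these gradients and supports. At every step, the scheduled entries of $\Delta_t^k$ have maximal magnitude. Moreover $y_t^{1,2}=u_t\pm z_t$, where $u_t=-\mathsf Ah_t-\mathsf A^\perp\psi_t$ is even in $\omega\in\Omega$, the vector $z_t$ is odd in $\omega$, and $\|z_t-\hat z_t\|_\infty\le2\beta$.*

*Proof.* On the active block, the part of (7) beyond the increment of $h$ is $\gamma(\varsigma|\hat z|\pm\hat z)$. It equals $2\gamma\varsigma$ where this worker has sent the coordinate and the other has not. It is zero elsewhere.

At the end of round $j$, this leaves the *residue* $\beta(\varsigma_j|Z_j|\pm Z_j)$. The next $n$ rounds remove it in equal portions. If averaging intervenes, it removes the rest of the term $\pm\beta Z_j$, and $\zeta$ stops removing that term. So residues have sign $\varsigma_j$ and magnitude at most $2\beta$. They vanish before the block is active again.

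A primary error is therefore the increase of $h$ since the coordinate was last sent, plus a residue. Averaging replaces the two workers' last-sent levels by their mean. In Phase 0, the unsent spacer and starter entries are equal and maximal. Afterwards, the entries of $\Delta_t^k$ are as follows.

- Unsent starter entries share one value in $[2+\varepsilon,2+3\varepsilon]$. None remain in Phase 2. Sent ones have magnitude at most $2\varepsilon+2\beta$.
- Spacer entries are at least $-5\varepsilon$. They are at most the unsent starter value in Phase 1, and at most $2-\varepsilon$ in Phase 2.
- Main entries lie in $[-2,2\beta]$ after a rise, and in $[-2\beta,2]$ otherwise. Unsent entries of an active main block equal $2\varsigma$.
- Ballast entries equal $h/4-4\psi$, of magnitude less than 2.

This proves maximality. The same description, with $z_t=(e_t^2-e_t^1)/2$, gives $\|z_t-\hat z_t\|_\infty\le\beta+2\varepsilon\le2\beta$.

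The formula for $u_t$ follows by summing (7). It is even because $|Z_j|=(1-\chi^1\chi^2)/2$ on its block. The differences between the two workers' gradients, and between their messages, are slotwise linear combinations of coordinate functions. So $z_t$ is odd. $\square$

### C.4 Interpolation

We use the following result (Taylor, Hendrickx, and Glineur 2017, Corollary 1). A finite family of triples $(y,g,f)$ consists of points, gradients and values of an $L_1$-smooth convex function if and only if every ordered pair satisfies
$$f'-f-\langle g,y'-y\rangle\ge\frac{\|g'-g\|^2}{2L_1}.\tag{9}$$

Let $\lambda=\mathsf A\ell/P$. To each query point $y=u+z$ in the tree, attach
$$\hat g=g_t^k-\lambda,\qquad f=\tfrac\gamma2\|\hat z\|^2+\gamma\langle\hat z,z-\hat z\rangle .$$
For worker 2, the symbols $z,\hat z,\zeta$ denote the negatives of the vectors above. Give the point the *size* $a=a_s$, or $a=0$ in Phase 0. Also include every point $u_t$, with size zero and with $z,\hat z,\zeta,\dot\psi,\hat g,f$ set to zero. All points of size zero have $\hat g=0$ and $f=0$.

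Let $\vartheta=1$ in case (a) and $\vartheta=0$ in case (b).

**Lemma 8.** *The triples $(y,\ \hat g+\vartheta\gamma y,\ f+\vartheta\gamma\|y\|^2/2)$ satisfy (9) for some $L_1=O(\gamma)$. For distinct members of the family the inequality is strict, unless both have size zero. In that case it holds wherever the two points are placed.*

*Proof.* The last claim holds once $L_1\ge\gamma$. For any other pair, put $\rho=\|\hat z'-\hat z\|^2$.

Call the pair *near* if it comes from the same round, branch and worker, and $I_s\cap I_{s'}\ne\emptyset$. The two intervals then differ in $|s-s'|$ slots, so $\rho=|s-s'|/2$.

Call all other pairs *far*. On each half-sent slot, $\hat z$ has squared norm $1/2$. For a far pair, its inner product with $\hat z'$ on that slot is at most $1/4$. Hence $\rho\ge(a+a')/4$. In both cases $\rho>0$.

Even and odd vectors are orthogonal, so direct expansion gives
$$\begin{aligned}\mathcal B:={}&f'-f-\langle\hat g,y'-y\rangle\\={}&\tfrac\gamma2\rho+\gamma\langle\hat z'-\hat z,z'-\hat z'\rangle+\langle\zeta,z'-z\rangle+17\langle\dot\psi,\psi'-\psi\rangle+\frac{17a}{16m}\,U\cdot(h'-h).\end{aligned}$$
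The entries of $\hat z'-\hat z$ are integers, so its $\ell_1$-norm is at most $\rho$. The second term therefore has magnitude at most $2\beta\gamma\rho$. We bound the last three terms using (5), (6) and (8).

*Near pairs.* On the support of $\zeta$, the entries of $z$ change by at most $\gamma$ per step. All entries of $\psi$ do the same. Since $\gamma a\le\beta$, the third and fourth terms are $O(\beta\gamma\rho)$. Also $|h'-h|\le2\rho(|\ell|+|U|)/m$, so the fifth term is $O(\beta\gamma\rho)$.

*Far pairs.* We have $\langle\zeta,\hat z\rangle=0$ and $|\langle\zeta,\hat z'\rangle|\le\gamma a/n$. The third term thus has magnitude at most $\gamma a(1/n+4\beta)$. The fourth is $O(\beta\gamma a)$. In case (b), the fifth is at least $-O(\gamma a/\Lambda)$ by (6). In case (a), Young's inequality bounds its magnitude by
$$\frac\gamma4m|h'-h|^2+O\Big(\frac{a^2|U|^2}{\gamma m^3}\Big)\le\frac\gamma4\|y'-y\|^2+O(\gamma a/\Lambda^2).$$

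Since $a\le4\rho$ for far pairs, our choice of constants gives in all cases
$$\mathcal B+\frac{\vartheta\gamma}2\|y'-y\|^2\ge\frac\gamma4\big(\rho+\vartheta\|y'-y\|^2\big).\tag{10}$$

It remains to compare gradients. Write
$$\hat g=\gamma\hat z+\gamma\mathsf A^\perp(\varsigma|\hat z|)+(a/m^2)X,$$
where $X$ is fixed within a round, branch and worker, and $\|X\|^2=O(m\beta^2)$. The first two terms contribute $O(\gamma^2\rho)$ to $\|\hat g'-\hat g\|^2$. The last contributes $O(\gamma^2(a-a')^2/m)$ for near pairs and $O(\gamma^2(a^2+a'^2)/m)$ for far pairs. Both are $O(\gamma^2\rho)$, because $a,a'\le m$. Hence
$$\|\hat g'-\hat g+\vartheta\gamma(y'-y)\|^2=O(\gamma^2)\big(\rho+\vartheta\|y'-y\|^2\big).$$
Together with (10), this gives strict inequality in (9) when $L_1$ is a large enough multiple of $\gamma$. $\square$

### C.5 Breaking the Ties

Take a small $\nu>0$ and perturb the rounds $j\ge n_0$ in two ways.

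1. At each step $s\ge1$, add $3\nu\varsigma_j$ to the gradient on the scheduled entries.
2. Give worker $k$ the extra input $\nu\varsigma_j\chi^k$ on slot 1 of the active block. In a synchronized round, this input is noise at step $s=0$. In any other round, it is added to the gradient at the last step of the preceding round.

At $s=0$, the scheduled entries gain $\nu$ in magnitude and no other entry gains. At $s\ge1$, they gain at least $2\nu$ and other entries gain at most $\nu$. Every perturbation is sent during the round for which it was introduced. By Lemma 7, Top-$\kappa$ now selects exactly the scheduled entries. In Phase 0 it does so by the tie rule.

At a synchronized start, each worker draws its noise independently and uniformly from $M+1$ vectors supported on that slot. These are the $M$ vectors $\nu\varsigma_j\chi$ given by the reserved coordinate functions, and the negative of their sum. The noise is centered and tends to zero with $\nu$.

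With probability at least $1-3/M$, the workers draw two distinct coordinate functions, and the run follows a branch of the tree. There is no noise at other times or after the run leaves the tree. The run therefore stays in the tree with probability at least $1-3T/M=0.99$.

Keep the values $f$ unchanged, and use the perturbed points and gradients, with the noise excluded from $\hat g$. These converge to the original data as $\nu\to0$. Gradients at points of size zero are not perturbed. The family is finite, so by Lemma 8 condition (9) still holds for small $\nu$.

### C.6 Proof of Theorem 3

Let $F_1$ be the resulting convex interpolant. It has value and gradient zero at the origin, so $F_1\ge0$. All points $x_t,u_t,y_t^k$ in the tree have bounded entries. They lie in a ball about the origin of radius $Y=O(\sqrt{mn_1})$, and we take $Y\ge\sqrt{mn_1}$. Define
$$F(y)=F_1(y)-\frac{\vartheta\gamma}2\|y\|^2+\langle\lambda,y\rangle+\gamma(\|y\|-Y)_+^2 .$$
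This function is $L_F$-smooth with $L_F=O(\gamma)$, and it is convex in case (b). Its gradients generate the perturbed runs, and
$$F(u_t)=\langle\lambda,u_t\rangle,\qquad\nabla F(u_t)=\lambda,\qquad\|\lambda\|^2=\Theta\big(1/(mn_1)\big).$$
Since $\|\lambda\|/\gamma=O(Y)$, we have $F>0=F(0)$ outside a ball of radius $O(Y)$. Thus minimizers exist and have norm $O(Y)$. Also $\Delta_F=O(\gamma Y^2)=O(n_1)$.

*(a)* For all $t\le T$, we get $\|\nabla F(u_t)\|^2/\Delta_F\ge c/(mn_1^2)\ge c\delta^2$.

*(b)* Let $u^\circ=u_{n_0P}$. Since $L_FP=O(\beta)$ is small, a gradient step from $u^\circ$ shows that
$$F^*\le\langle\lambda,u^\circ\rangle-\frac{\|\lambda\|^2}{2L_F}\le\langle\lambda,u^\circ\rangle-3P\|\lambda\|^2 .$$
In the unperturbed run, $\ell\cdot h_t\le\ell\cdot\bar h_{n_0}+|\ell|^2$. Therefore $\langle\lambda,u_t\rangle\ge\langle\lambda,u^\circ\rangle-P\|\lambda\|^2$.

The unperturbed $x_t$ is zero on the ballast, and its spacer and starter entries are at least $-(2+3\varepsilon)$. Since $2+3\varepsilon\le\frac{17}{16}(2+2\varepsilon)$, we get $\langle\lambda,x_t\rangle\ge\langle\lambda,u^\circ\rangle$.

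For small $\nu$, the perturbation changes these inner products by at most $P\|\lambda\|^2$. As $F(y)\ge\langle\lambda,y\rangle$ everywhere, every $y$ in the convex hull satisfies
$$F(y)-F^*\ge P\|\lambda\|^2\ge c/n_1 .$$
Finally, $R^2=O(mn_1)$ and $mn_1^2\le\delta^{-2}$, which gives the claim.

Dividing $F$ and the noise by $\eta$ restores a general step size in both parts. $\square$

### C.7 Proof of Corollary 1

If $C/(L\tau)\le\eta\le2/L$, apply Theorem 3 and use $\delta^2\ge\tau/T$. In the remaining cases take zero noise, so that $u_t$ is gradient descent.

If $\eta>2/L$, then on $F(x)=\frac L2\|x\|^2$ neither the value nor the gradient norm decreases.

If $\eta<C/(L\tau)$, take a Huber function of one coordinate, with curvature $L$ and slope $v=LR\tau/(4CT)\le LR/4$. Start at distance $R$ from its minimizer. The iterates move by at most $R/4$ and stay on the linear part. Hence $F(u_t)-F^*\ge vR/2$. Since $\Delta_F\le vR$, also $\|\nabla F(u_t)\|^2=v^2\ge L\Delta_F\tau/(4CT)$. $\square$
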